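# UNIVERSALITY OF OPTIMAL SUBDIFFERENTIAL ESTIMATES IN DIFFERENCE PROGRAMMING WITH PIECEWISE LINEAR DATA

Claude

*Autonomous unpublished manuscript*

We study the best possible forms of the difference rule and of the constrained optimality condition of Mordukhovich, Nam, and Yen for $\varphi_1-\varphi_2$ on $\mathbb R^n$, where $\varphi_1$ ranges over locally Lipschitzian functions. The first is the smallest estimate of $\widehat\partial(\varphi_1-\varphi_2)(0)$ that follows from an inclusion $\partial\varphi_1(0)\subset A$. The second is the largest set contained in $\partial\varphi_1(0)+N(0;\Omega)$ whenever $0$ locally minimizes $\varphi_1-\varphi_2$ on $\Omega$. Let $\varphi_2$ be positively homogeneous and piecewise linear, $A$ a finite union of polytopes, and $\Omega$ a finite union of polyhedral cones, all rational. We prove that both optimal sets are effectively closed. Conversely, every effectively closed subset of a cube is a section of either optimal set for suitable data in a higher dimension. In particular, these sets need not be semialgebraic, and membership in them can be undecidable for one fixed problem.

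*Keywords:* Fréchet and limiting subgradients; Difference rule; Necessary optimality conditions; Piecewise linear functions; Effectively closed sets; Undecidability

*Mathematical Subject Classification:* Primary: 49J52, 90C46; Secondary: 03D35

## 1 Introduction

This paper asks how far two results of Mordukhovich, Nam, and Yen [9] can be sharpened. Let $\varphi_1,\varphi_2\colon\mathbb R^n\to\mathbb R$ be Lipschitz continuous around the origin, and write $\widehat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials. The *difference rule* [9, Theorem 3.1] gives
$$\widehat\partial(\varphi_1-\varphi_2)(0)\subset\bigcap_{x^*\in\widehat\partial\varphi_2(0)}[A-x^*]\quad\text{whenever}\quad\partial\varphi_1(0)\subset A. \tag{1.1}$$
If $0$ locally minimizes $\varphi_1-\varphi_2$ on a closed set $\Omega$, then the *necessary optimality condition* [9, Theorem 4.3(ii)] reads
$$\widehat\partial\varphi_2(0)\subset\partial\varphi_1(0)+N(0;\Omega). \tag{1.2}$$

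Neither inclusion gives information when $\widehat\partial\varphi_2(0)=\emptyset$, although information may be available. For $\varphi_2(x)=-|x|$ on $\mathbb R$, the left-hand side of (1.1) lies in $A+[-1,1]$. If moreover $\Omega=[0,\infty)$, the right-hand side of (1.2) contains $-1$.

Each inclusion has a *best possible form*. With $\varphi_1$ ranging over the functions Lipschitz continuous around $0$, the smallest valid right-hand side in (1.1) is
$$\mathcal R(\varphi_2,A):=\bigcup\big\{\widehat\partial(\varphi_1-\varphi_2)(0)\ \big|\ \partial\varphi_1(0)\subset A\big\},$$
and the largest valid left-hand side in (1.2) is
$$\mathcal L(\varphi_2,\Omega):=\bigcap\big\{\partial\varphi_1(0)+N(0;\Omega)\ \big|\ 0\text{ locally minimizes }\varphi_1-\varphi_2\text{ on }\Omega\big\}.$$

One would expect explicit formulas for these sets at least for the simplest nonsmooth data. Suppose that $\varphi_2$ is positively homogeneous and piecewise linear, that $A$ is a finite union of polytopes, that $\Omega$ is a finite union of polyhedral cones, and that all coefficients are rational. There is indeed a formula for $\mathcal R$ when $\varphi_2$ is convex, and for $\mathcal L$ when $\Omega$ is convex.

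Our main result describes what happens without convexity. Call a set *effectively closed* if an algorithm lists rational open balls whose union is its complement. We prove that the following properties of a set $E\subset[-1,1]^k$ are *equivalent*:

**(a)** $E$ is effectively closed.

**(b)** $\mathcal R(\varphi_2,A)\cap\big([-1,1]^k\times\{0\}\big)=E\times\{0\}$ for some such data in some $\mathbb R^n$.

**(c)** $\mathcal L(\varphi_2,\Omega)\cap\big([-1,1]^k\times\{0\}\big)=E\times\{0\}$ for some such data in some $\mathbb R^n$.

Thus the best left-hand side of (1.2) may meet a segment in the Cantor set, and it may encode the halting problem. The Fréchet, Dini–Hadamard, limiting, and Clarke constructions all give semialgebraic sets on these data, and so does every first-order formula built from them. Hence no such formula yields the best version of (1.1) or (1.2) in general.

Earlier refinements of the difference rule give conditions for equality; see Amahroq, Penot, and Syam [1] and Boţ and Nechita [4]. Benko and Gfrerer [3] and Gfrerer [6] strengthen limiting optimality conditions in another direction, by refining the constraint term. The closest lower bounds known to us are due to Tian and So [14] and Ye [16]. They concern stationarity tests for *given* piecewise affine functions, which are computationally hard but decidable. Here $\varphi_1$ enters only through its limiting subdifferential, and the obstruction already occurs for one fixed pair $(\varphi_2,A)$ or $(\varphi_2,\Omega)$.

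Our proofs use the classical link between subgradient inequalities and differential games; see Subbotin [12] and Clarke and Ledyaev [5]. The idea of having one player compute while the other checks, together with a reset mechanism, appears in Velner's undecidability proof for mean-payoff games [15]; see also the Minkowski games of [7]. Encoding Diophantine equations by matrix products is a known device as well [2]. The game needed here has no control states and allows moves of arbitrary length. It must also be expressed by a single normal cone, with the input entering only through a linear perturbation of the cost.

Section 2 collects the tools. Section 3 constructs the game and two functions associated with it. Section 4 proves (a)$\Leftrightarrow$(b). Section 5 proves (a)$\Leftrightarrow$(c) and derives the lower bounds.

## 2 Basic Definitions and Preliminaries

Primal spaces carry the maximum norm $|\cdot|$ and dual spaces the $\ell_1$-norm $\|\cdot\|$. We identify linear functions with their gradients and put $t_\pm:=\max\{\pm t,0\}$.

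Recall that $q\in\widehat\partial f(x)$ if $f(x')\ge f(x)+\langle q,x'-x\rangle+o(|x'-x|)$. The set $\partial f(x)$ consists of the limits of such vectors at points $x'\to x$ with $f(x')\to f(x)$. Indicator functions give the normal cones $\widehat N$ and $N$. For locally Lipschitzian $f$ we freely use the following facts from [10]:

- the inclusion sum and chain rules for $\partial$;
- the local boundedness and closed graph of $\partial f$;
- the condition $0\in\partial f(x)+N(x;D)$ at a local minimizer of $f$ on a closed set $D$;
- the formula $N((x,f(x));\operatorname{epi}f)=\mathbb R_+(\partial f(x)\times\{-1\})$.

The next statement is [10, Proposition 6.27(a)] applied to an epigraph.

**Proposition 2.1 (subgradients of lower derivatives).** *Let $f$ be Lipschitz continuous around $0$. Then $g(x):=\liminf_{t\downarrow0}(f(tx)-f(0))/t$ is Lipschitzian and positively homogeneous, and $\partial g(x)\subset\partial f(0)$ for all $x$.*

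We also need the following form of the multidirectional mean value inequality [5].

**Proposition 2.2 (multidirectional descent).** *Let $g\colon\mathbb R^n\to\mathbb R$ be Lipschitzian, and let $C$ be nonempty, compact, and convex. Assume that $\min_{c\in C}\langle q,c\rangle\le0$ for every Fréchet subgradient $q$ of $g$ at every point. Then $\min_{c\in C}g(x+\sigma c)\le g(x)$ for all $x$ and all $\sigma\ge0$.*

A *polyhedral set* is a finite union of convex polyhedra; it need not be convex. A *PL function* is a continuous, positively homogeneous function with polyhedral graph. These objects are *rational* if they can be described with rational coefficients. A PL function $\psi$ has only finitely many distinct Fréchet subdifferentials, so by homogeneity
$$\partial\psi(0)=\bigcup_x\widehat\partial\psi(x). \tag{2.1}$$

Let $\Omega$ be a finite union of convex polyhedral cones $\Omega_i$ with polars $\Omega_i^\circ$. Since $\widehat N(x;\Omega)\subset\Omega_i^\circ$ for $x\in\Omega_i$, we have
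$$N(0;\Omega)\subset\bigcup_i\Omega_i^\circ. \tag{2.2}$$
Call $\Omega_i$ *visible* if there is $\xi$ such that $\pm\xi\in\Omega_i$ and $\xi$ lies in no other piece. Then $\widehat N(t\xi;\Omega)=\Omega_i^\circ$ for all $t>0$, and hence $\Omega_i^\circ\subset N(0;\Omega)$.

Two results from logic are used.

- *Tarski's theorem* [13]: first-order statements about the ordered real field with rational coefficients are decidable.
- *The Davis–Putnam–Robinson–Matiyasevich theorem* [8]: every recursively enumerable subset of $\mathbb N^j$, where $\mathbb N=\{0,1,\dots\}$, is a coordinate projection of the set of zeros in some $\mathbb N^l$ of an integer polynomial.

The balls in the definition of effective closedness are Euclidean, with rational centers and radii. By Tarski's theorem, a set is effectively closed if and only if it is the intersection of a computable sequence of closed sets semialgebraic over $\mathbb Q$. In particular, the sections in (b) and (c) inherit this property.

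## 3 Matrix Products and Subgradient Inequalities

Let $M_1,\dots,M_r$ be rational $d\times d$ matrices with $|M_ju|\le|u|$ for all $u$. Let $\mathcal M$ be the set of their finite products, including $M_0:=I$. Put
$$\mathcal A:=\{a\in\mathbb R^d\mid a_1=1,\ |a|\le1\}.$$
A vector $b$ with $\|b\|\le1$ is called *good* if there is $a\in\mathcal A$ such that $\langle b,Ma\rangle\le0$ for all $M\in\mathcal M$. Otherwise it is called *bad*.

**Lemma 3.1 (matrix description of effectively closed sets).** *For every effectively closed $E\subset[-1,1]^k$ there are matrices as above such that, for $\alpha\in[-1,1]^k$, the vector*
$$b(\alpha):=(0,\dots,0,\alpha,1)/(k+1)$$
*is good if and only if $\alpha\in E$.*

**Proof.** Write each listed ball as $\{\alpha\mid\sum_i(m_0\alpha_i-m_i+m_i')^2<m_*\}$ with natural parameters. The parameter tuples form a recursively enumerable set. It is therefore the projection of the zeros $m\in\mathbb N^l$ of an integer polynomial $P$. Put
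$$Q(\alpha,m):=m_*\big(1-P(m)^2\big)-\sum_{i=1}^k(m_0\alpha_i-m_i+m_i')^2.$$
Then $\alpha\in E$ if and only if $Q(\alpha,m)\le0$ for all $m\in\mathbb N^l$.

Let $\mathcal P$ be the space of polynomials $f(X,Y)$ on $\mathbb R^k\times\mathbb R^l$ of degree at most $\deg Q$. Set $\mathbb R^d:=\mathcal P^*\times\mathbb R^{k+1}$. The coordinates of $F\in\mathcal P^*$ are its values on the monomials, starting with $F(1)$. Take the following linear maps:

- $(F,o)\mapsto(F\circ\pi,0)$, where $\pi\colon\mathcal P\to\mathcal P$ substitutes either $0$ for $Y$, or $Y_j+1$ for one variable $Y_j$;
- $(F,o)\mapsto(0,LF)$, where $\langle(\alpha,1),LF\rangle$ equals, identically in $\alpha$, either $F(Q)$ or one of the expressions $\pm(\alpha_iF(f)-F(X_if))$ with $f$ a monomial of degree less than $\deg Q$.

If $\alpha\in E$, take $a=(F,0)$ with $F$ the evaluation at $(\alpha,0)$. Then $a\in\mathcal A$. Maps of the first kind produce evaluations at points $(\alpha,m)$, and all the above expressions are nonpositive on these. Hence $b(\alpha)$ is good.

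Conversely, let $a=(F,o)$ show that $b(\alpha)$ is good. Then $F(1)=1$ and $F(X_if)=\alpha_iF(f)$, so $F(f)=f(\alpha)$ whenever $f$ depends only on $X$. Substituting $0$ for $Y$ and then shifting, we obtain the evaluation at any $(\alpha,m)$. Thus $Q(\alpha,m)\le0$ for all $m$, and $\alpha\in E$.

Finally, multiplying the matrices by a small positive rational number ensures the norm bound without affecting goodness. $\triangle$

We now associate a game with the matrices. Its positions are
$$z=(u,v,y,s,\kappa)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^d\times\mathbb R^{r+2}\times\mathbb R,\qquad s=(s_0,\dots,s_{r+1}),$$
and it starts at $\bar z:=(0,0,0,(1,\dots,1),1)$. Let $\mathcal W$ consist of the following polytopes:

- the singleton $\{0\}$ and the $2d$ singletons given by the signed coordinate vectors of the $y$-block;
- for $j=0,\dots,r+1$, the set $W_j$ of vectors $(\dot u,\dot v,0,\dot s,0)$ of norm at most $1$ such that $\dot s_j=-1$ and $\dot s_i\ge0$ for $i\ne j$, with $\dot v=0$ if $j=0$ and $\dot u=0$ if $j\ge1$.

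In each round the first player chooses $W\in\mathcal W$ and a duration $\sigma\ge0$. The second player then chooses $\omega\in W$, and the position becomes $z+\sigma\omega$. The Hamiltonian
$$h(q):=\max_{W\in\mathcal W}\min_{\omega\in W}\langle q,\omega\rangle$$
is nonnegative and $1$-Lipschitzian.

Put $e_j(z):=|v-M_ju|$ for $0\le j\le r$ and $e_{r+1}(z):=|v_1-\kappa|$. For $\|b\|\le1$ define
$$e(z):=\min\Big\{\min_js_j,\ \max_j\big(e_j(z)-s_j\big)\Big\},\qquad \theta(z):=\tfrac15\max\big\{e(z)-|y|,\ -|y-u|\big\},$$
$$p_b(z):=\tfrac15\langle b,y\rangle,\qquad\theta_b:=\theta+p_b,\qquad\Delta(z):=\operatorname{dist}(z;\mathbb R_+\bar z).$$
The function $\theta_b$ is $1$-Lipschitzian and vanishes on $\mathbb R\bar z$. Moreover,
$$5\theta_b(z)\le\max\{e(z),\langle b,u\rangle\},\qquad |p_b(z)|\le|y|\le\Delta(z). \tag{3.1}$$

The first player wins as soon as $\theta_b(z)>0$. The numbers $s_j$ serve as tolerances. By reducing them, the first player makes the second announce a vector $a\in\mathcal A$ and then multiply it by the chosen matrices.

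**Lemma 3.2 (an invariant cone for good vectors).** *If $b$ is good, there is a closed cone $S\ni\bar z$ whose distance function $d_S$ satisfies*
$$\theta_b\le d_S\le\Delta\quad\text{and}\quad h(q)\le0\ \text{ for all }z\text{ and all }q\in\partial d_S(z).$$

**Proof.** Take $a$ from the definition of goodness, and let $K$ be the closed convex cone generated by $\mathcal Ma$. Write $c_j:=M_ju$ for $j\le r$ and $c_{r+1}:=\kappa a$. Let $S$ consist of the positions with $u,v\in K$ and $\kappa\ge0$ such that
$$\text{either}\quad\min_js_j\le0\quad\text{or}\quad|v-c_j|\le s_j\ \text{ for all }j.$$
This is a closed cone containing $\bar z$. On $S$ we have $e\le0$ and $\langle b,u\rangle\le0$, so $\theta_b\le0$ by (3.1). Therefore $\theta_b\le d_S\le\Delta$.

We claim that for $z\in S$, $W\in\mathcal W$, and $\sigma\ge0$ there is $\omega\in W$ with $z+\sigma\omega\in S$. This is clear for the singletons, so let $W=W_j$. If $\min_is_i\le0$ or $\sigma\ge s_j$, change only $s_j$. Otherwise put $\dot s_i=1$ for $i\ne j$ and
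$$\dot v=(c_j-v)/s_j\ \text{ if }j\ge1,\qquad \dot u=(v-u)/s_0\ \text{ if }j=0.$$
The moving block stays in $K$ by convexity. The quantity $|v-c_j|$ is multiplied by $1-\sigma/s_j$, while every other $|v-c_i|$ grows by at most $\sigma$. This proves the claim.

Given any $z$ and $W$, apply the claim at a nearest point of $S$. It gives $\omega_\sigma\in W$ with $d_S(z+\sigma\omega_\sigma)\le d_S(z)$. Letting $\sigma\downarrow0$, we get $\min_{\omega\in W}\langle q,\omega\rangle\le0$ for all $q\in\widehat\partial d_S(z)$. The inequality $h(q)\le0$ extends to limiting subgradients by continuity. $\triangle$

**Lemma 3.3 (a value function for bad vectors).** *Let $b$ be bad. The following assertions hold:*

**(i)** *For some $m$, the first player can force a win within $m$ rounds of total duration at most $2^m$.*

**(ii)** *There are numbers $\gamma>0$ and $0<\varepsilon\le1/3$ and a PL function $U(z,t)$ with the following properties. It is $1$-Lipschitzian in $z$ and in $t$, nonincreasing in $t$, and equal to $-\theta_b(z)$ for $t\le0$. Furthermore,*
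$$q_t+h(-q)\ge0\quad\text{whenever }(q,q_t)\in\partial U(z,t), \tag{3.2}$$
$$U(t\gamma\bar z,t)=-3\varepsilon t_+\quad\text{for all }t\in\mathbb R. \tag{3.3}$$

**Proof.** By compactness of $\mathcal A$, there are $\ell\in\mathbb N$ and $c>0$ such that each $a\in\mathcal A$ admits a product $M$ of at most $\ell$ factors with $\langle b,Ma\rangle>c$. Fix $\eta\in(0,1)$ with $2(\ell+1)\eta<c$.

To *play $j$* means to choose $W_j$ with duration $s_j-\eta$. Such moves keep $y=0$ and $s_i\ge\eta$ for all $i$. If they ever produce $e>0$, the first player has won. We may thus assume that $e_j\le\eta$ just after $j$ is played.

Play $r+1$ first. Then $|v|\le1$ and $|v_1-1|\le\eta$, so $v$ is within $\eta$ of some $a\in\mathcal A$. After playing $0$ we have $|u-a|\le2\eta$. Playing $j\in\{1,\dots,r\}$ and then $0$ replaces $u$ by a vector within $2\eta$ of $M_ju$. Following the product $M$ associated with $a$, the first player reaches $|u-Ma|\le2(\ell+1)\eta$, and hence $\langle b,u\rangle>0$. Another $d$ rounds make $y=u$, and then $\theta_b>0$.

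At most $m:=2\ell+2+d$ rounds are used. Each duration is at most the current value of $|z|$, which therefore at most doubles in a round. This proves (i).

For (ii), use the dynamic programming recursion
$$U_0(z,t):=-\theta_b(z),\qquad U_{i+1}(z,t):=\min_{W\in\mathcal W}\ \min_{0\le\sigma\le t_+}\ \max_{\omega\in W}U_i(z+\sigma\omega,t-\sigma).$$
Clearly $U_{i+1}\le U_i$. By induction, each $U_i$ is positively homogeneous, $1$-Lipschitzian in $z$, nonincreasing in $t$, and equal to $-\theta_b$ for $t\le0$. It is also $1$-Lipschitzian in $t$: for $0\le t<t'$, replace a duration $\sigma'$ optimal for $t'$ by $\min\{\sigma',t\}$. The condition $\omega'\in\sigma W$ is polyhedral in $(\omega',\sigma)$, so linear quantifier elimination shows that $U_i$ is PL.

We prove (3.2) by induction for Fréchet subgradients, which suffices. It holds for $U_0$ because $h\ge0$. Let $(q,q_t)\in\widehat\partial U_{i+1}(z,t)$, and let $(W,\sigma)$ be optimal at this point. If $\sigma=0$, then $U_i$ touches $U_{i+1}$ from above, so $(q,q_t)\in\widehat\partial U_i(z,t)$. If $\sigma>0$, the convexity of $W$ gives
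$$U_{i+1}(z+\lambda\omega,t-\lambda)\le U_{i+1}(z,t)\quad\text{for all }\omega\in W,\ 0<\lambda<\sigma.$$
Hence $\langle q,\omega\rangle\le q_t$ on $W$, which implies (3.2).

Put $U:=U_m$. If $U(\bar z,2^m)\ge0$, the recursion lets the second player keep the successive values $U_m,U_{m-1},\dots$ nonnegative against the strategy from (i). Since $U_i\le-\theta_b$, this is impossible. Thus (3.3) holds with $\gamma:=2^{-m}$ and some $\varepsilon>0$. The equality $U(\gamma\bar z,0)=0$ gives $3\varepsilon\le1$. $\triangle$

## 4 The Best Difference Rule for Fréchet Subgradients

Let $\varphi_2$ be PL and $A$ compact. Then $p\in\mathcal R(\varphi_2,A)$ if and only if there is a Lipschitzian $g\colon\mathbb R^n\to\mathbb R$ with
$$g(0)=0,\qquad g\ge\varphi_2+p,\qquad\widehat\partial g(x)\subset A\ \text{ for all }x. \tag{4.1}$$
Necessity follows from Proposition 2.1, and sufficiency by taking $\varphi_1=g$. In particular, $p\in\mathcal R(\varphi_2,A)$ is the strongest necessary condition for $0$ to minimize $\varphi_1-\varphi_2-p$ that uses no information on $\varphi_1$ beyond $\partial\varphi_1(0)\subset A$.

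**Theorem 4.1 (structure of the best difference rule).** *Let $\varphi_2$ be a rational PL function, and let $A$ be a compact rational polyhedral set. The following assertions hold:*

**(i)** *If $\varphi_2$ is convex, then $\mathcal R(\varphi_2,A)$ is the right-hand side of (1.1).*

**(ii)** *In all cases $\mathcal R(\varphi_2,A)$ is effectively closed.*

**Proof.** One inclusion in (i) is (1.1). For the other, take $\varphi_1=\varphi_2+p$.

To prove (ii), choose an integer $L$ bounding $\|\cdot\|$ on $A$. Every $g$ in (4.1) is $L$-Lipschitzian. We claim that the last condition in (4.1) is equivalent to
$$\min_{\operatorname{bd}B}(g-f)\le(g-f)(x) \tag{4.2}$$
for all closed rational cubes $B$, rational points $x\in B$, and rational polynomials $f$ with $\nabla f(B)\cap A=\emptyset$.

Indeed, if (4.2) fails, an interior minimizer of $g-f$ produces a Fréchet subgradient of $g$ outside $A$. Conversely, let $q\in\widehat\partial g(x_0)\setminus A$. By the smooth variational description [10, Proposition 8.5], there is a $C^1$ function $f$ with $\nabla f(x_0)=q$ such that $g-f$ has a strict local minimum at $x_0$. Take a small rational cube $B$ with $x_0$ in its interior. Approximating $f$ in $C^1(B)$ by a rational polynomial, and $x_0$ by a rational point, we violate (4.2).

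For $L$-Lipschitzian $g$, condition (4.2) is equivalent to a sequence of finite conditions indexed by $j\ge1$. In the $j$th one, replace $\operatorname{bd}B$ by a finite rational $1/j$-net in it, and add $(L+L_f)/j$ to the right-hand side. Here $L_f$ is a rational Lipschitz constant of $f$ on $B$, computed from the coefficients.

Regard the values $g(x)\in[-L|x|,L|x|]$, $x\in\mathbb Q^n$, as unknowns. The finite conditions just described, the Lipschitz inequalities, and the inequalities $g(x)\ge\varphi_2(x)+\langle p,x\rangle$ form a computable list. Each item is a closed rational polyhedral condition on $p$ and finitely many unknowns. Let $R_j$ be the set of $p$ for which the first $j$ items are solvable. The sets $R_j$ form a computable sequence of rational polyhedral sets, and $\mathcal R(\varphi_2,A)=\bigcap_jR_j$ by Tychonoff's theorem. $\triangle$

The next theorem shows that the sections of $\mathcal R$ obey no further restriction.

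**Theorem 4.2 (universality of the best difference rule).** *For every effectively closed $E\subset[-1,1]^k$ there are $n$, a rational PL function $\varphi_2$ on $\mathbb R^n$, and a compact rational polyhedral set $A\subset\mathbb R^n$ such that*
$$\mathcal R(\varphi_2,A)\cap\big([-1,1]^k\times\{0\}\big)=E\times\{0\}.$$

**Proof.** Take the matrices from Lemma 3.1. In the variables $x=(z,\tau,T)$ with $\tau,T\in\mathbb R$, put
$$\xi:=(\bar z,0,1),\qquad\varphi_2(x):=\max\{\theta(z),\ -|y|-4\tau\}.$$
Let $A$ consist of the vectors $q=(q_z,q_\tau,q_T)$ with all coordinates in $[-5,5]$ such that
$$h(q_z)+q_\tau\le0,\qquad\min\big\{\langle q,\xi\rangle,\ -q_\tau-1-\|q_z\|\big\}\le0. \tag{4.3}$$
We show that $p_b\in\mathcal R(\varphi_2,A)$ if and only if $b$ is good.

Let $b$ be good. With $S$ from Lemma 3.2, define
$$g(x):=d_S(z)+4\big(|z-T\bar z|-\tau\big)_+.$$
Then $g(0)=0$ and $g\ge\max\{\theta_b,-4\tau\}\ge\varphi_2+p_b$. Every $q\in\widehat\partial g(x)$ has the form
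$$q=\big(q'+\lambda\nu,\ -\lambda,\ -\lambda\langle\nu,\bar z\rangle\big),\qquad q'\in\partial d_S(z),\quad0\le\lambda\le4,\quad\nu\in\partial|\cdot|(z-T\bar z).$$
This gives the coordinate bounds and the first inequality in (4.3). If $z\ne T\bar z$, then $\|\nu\|=1$ and so $\|q_z\|\ge-q_\tau-1$. If $z=T\bar z$, then $t\mapsto g(x+t\xi)$ is nonincreasing, because $d_S(t\bar z)=t_-d_S(-\bar z)$. Hence $\langle q,\xi\rangle\le0$ in this case. Thus $q\in A$, and (4.1) holds.

Conversely, let $g$ satisfy (4.1) with $p=p_b$. By the second inequality in (4.3), Proposition 2.2 applies to the function $g(x)+\tau$ and the set
$$C:=\operatorname{co}\big(\{\xi\}\cup\{(\omega,-1,0)\mid|\omega|\le1\}\big).$$
It yields a point $x=(1-\lambda)\xi+\lambda(\omega,-1,0)\in C$ with $g(x)\le\lambda$. On the other hand, $g(x)\ge-2|y|-4\tau\ge2\lambda$. Hence $\lambda=0$ and $g(\xi)\le0$.

By the first inequality in (4.3), Proposition 2.2 also applies to $g$ and each set $W\times\{1\}\times\{0\}$ with $W\in\mathcal W$. The second player can therefore keep $g(z,\tau,1)\le0$ throughout the game, where $\tau$ is the elapsed time. Since $g\ge\theta_b$, Lemma 3.3(i) shows that $b$ is good.

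It remains to normalize. After a permutation of coordinates, $p_{b(\alpha)}=p^0+(\alpha,0)/c$ with $c:=5(k+1)$ and a rational vector $p^0$. The identity
$$\mathcal R\big(c(\varphi_2+p^0),cA\big)=c\big(\mathcal R(\varphi_2,A)-p^0\big)$$
provides the required data. $\triangle$

## 5 The Best Necessary Condition in Difference Programming

We turn to (1.2). Throughout this section $\Omega$ is a nonempty finite union of rational convex polyhedral cones.

**Theorem 5.1 (structure of the best necessary condition).** *Let $\varphi_2$ be a rational PL function. The following assertions hold:*

**(i)** *If $\Omega$ is convex, then $\mathcal L(\varphi_2,\Omega)=\{p\mid p\le\varphi_2\text{ on }\Omega\}$. In particular, $\mathcal L(\varphi_2,\mathbb R^n)=\widehat\partial\varphi_2(0)$.*

**(ii)** *In all cases $\mathcal L(\varphi_2,\Omega)$ is effectively closed.*

**Proof.** Let $p\le\varphi_2$ on $\Omega$. If $0$ locally minimizes $\varphi_1-\varphi_2$ on $\Omega$, it also locally minimizes $\varphi_1-p$ there. Hence $p\in\mathcal L(\varphi_2,\Omega)$.

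Now let $\varphi_2(\xi)<\langle p,\xi\rangle$ for some $\xi\in\Omega$. Choose a linear function $p'$ with $\langle p',\xi\rangle=\varphi_2(\xi)$. For large $c$, the sublinear function $\varphi_1:=p'+c\operatorname{dist}(\cdot;\mathbb R_+\xi)$ majorizes $\varphi_2$. Every $q\in\partial\varphi_1(0)+\Omega^\circ$ satisfies $\langle q,\xi\rangle\le\varphi_2(\xi)$, so $q\ne p$. This proves (i).

For (ii), let $p\notin\mathcal L(\varphi_2,\Omega)$, as witnessed by some $\varphi_1$. We show that there is also a witness semialgebraic over $\mathbb Q$. Put $A_0:=\partial\varphi_1(0)$, and choose an open set $O\supset A_0$ whose closure misses $p-N(0;\Omega)$. Let $g$ be the lower derivative of $\varphi_1$ from Proposition 2.1. Then $g\ge\varphi_2$ on $\Omega$. Let $L$ be a positive integer Lipschitz constant of $g$ for the Euclidean norm $|\cdot|_2$.

Given a rational $\eta>0$ and a nonempty finite set $Y$ of rational points of $\operatorname{epi}g$, put $\psi(0):=0$ and
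$$\psi(x):=\eta L^2|x|_2+\min_{(x',c)\in\mathbb R_+Y}\Big\{c+\frac{|x-x'|_2^2}{2\eta|x|_2}\Big\},\qquad x\ne0.$$
This function is semialgebraic over $\mathbb Q$, positively homogeneous, and locally Lipschitzian off the origin. It is therefore Lipschitzian. The inequality $c\ge g(x)-L|x-x'|_2$ gives $\psi\ge g$.

Let $|x|_2=1$, and let $(x',c)$ attain the minimum. A Fréchet subgradient of $\psi$ at $x$ must be the gradient of the corresponding smooth majorant, namely
$$q'+\eta\big(L^2-\tfrac12|q'|_2^2\big)x,\qquad q':=(x-x')/\eta. \tag{5.1}$$
As $Y$ increases to the set of all rational points of $\operatorname{epi}g$, the minima converge uniformly on the unit sphere, by Dini's theorem, to
$$\min_{x'}\big\{g(x')+|x-x'|_2^2/(2\eta)\big\}\le g(x).$$
The minimizing pairs $(x,x')$ remain bounded, and their cluster points are minimizing pairs for this limit problem. At such a pair $q'\in\widehat\partial g(x')\subset A_0$ and $|q'|_2\le L$. Hence, for large $Y$, all the vectors (5.1) lie within $2\eta L^2$ of $A_0$, and
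$$\widehat\partial\psi(0)\subset\{q\mid q\le g+2\eta L^2|\cdot|_2\}.$$
As $\eta\downarrow0$, the latter compact sets decrease to $\widehat\partial g(0)\subset A_0$. Taking $\eta$ small and then $Y$ large, we get $\partial\psi(0)\subset\operatorname{cl}O$. Thus $p$ lies outside the closed set $\partial\psi(0)+N(0;\Omega)$.

By Tarski's theorem, we can list all Lipschitzian functions $\psi$ semialgebraic over $\mathbb Q$ with $\psi(0)=0$ and $\psi\ge\varphi_2$ on $\Omega$. We have shown that $\mathcal L(\varphi_2,\Omega)$ is the intersection of the corresponding closed semialgebraic sets $\partial\psi(0)+N(0;\Omega)$. $\triangle$

The converse is harder than Theorem 4.2. A counterexample to an inclusion of type (1.2) must keep its subgradients at a positive distance from a closed set, so it has to satisfy *strict* inequalities. In addition, the set that generates the normal cone is also the only set on which $\varphi_1$ and $\varphi_2$ can be compared.

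**Theorem 5.2 (universality of the best necessary condition).** *For every effectively closed $E\subset[-1,1]^k$ there are $n$, a rational PL function $\varphi_2$ on $\mathbb R^n$, and a finite union $\Omega\subset\mathbb R^n$ of rational convex polyhedral cones such that*
$$\mathcal L(\varphi_2,\Omega)\cap\big([-1,1]^k\times\{0\}\big)=E\times\{0\}.$$
*Moreover, each point $(\alpha,0)$ with $\alpha\in[-1,1]^k\setminus E$ is excluded from $\mathcal L(\varphi_2,\Omega)$ by a PL function $\varphi_1$.*

**Proof.** Take the matrices from Lemma 3.1. We construct data for which $p_b\in\mathcal L(\varphi_2,\Omega)$ if and only if $b$ is good. The normalization is then the same as in Theorem 4.2, now using
$$\mathcal L\big(c(\varphi_2-p^0),\Omega\big)=c\big(\mathcal L(\varphi_2,\Omega)-p^0\big).$$

*Step 1: the data.* Let $x=(z,\tau,T,\rho)$ with $\tau,T,\rho\in\mathbb R$. Here $\tau$ is the elapsed time, $T$ is the horizon, and $\rho$ makes room for strict inequalities. Put
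$$\varphi(x):=\max\big\{-\theta(z)+|\rho|-|T_+-\tau_+|,\ \ -\rho-|y|-8\tau\big\}.$$
Let $\chi_0(x):=2\Delta(z)+4\tau$, which is the support function of a rational polytope $G_0$.

Let $G$ be the set of $q=(q_z,q_\tau,q_T,q_\rho)$ with all coordinates in $[-3,3]$ and $h(q_z)+q_\tau\le0$. Each choice of vertices $\omega_W\in W$, $W\in\mathcal W$, defines a polytope in this cube by the inequalities $\langle q_z,\omega_W\rangle+q_\tau\le0$. Denote these polytopes by $G_1,\dots,G_J$ and their support functions by $\chi_1,\dots,\chi_J$. Their union is $G$.

In the variables $(x,w,\mu)$ with $w\in\mathbb R^2$ and $\mu\in\mathbb R$, define
$$\varphi_2(x,w,\mu):=\varphi(x)+|w|+\mu,$$
and let $\Omega$ be the union of the cones
$$\Omega_0:=\{w=0,\ \mu\ge\chi_0(x)\},\qquad\Omega_\infty:=\{|w|\le2T\},$$
$$\Omega_i:=\{w_2=iw_1,\ \mu\ge\chi_i(x)\},\quad1\le i\le J.$$

For $1\le i\le J$, the point $(0,(1,i),0)$ shows that $\Omega_i$ is visible. The point with $T=-1$ and all other coordinates zero does the same for $\Omega_0$, since $\chi_i=3$ there for $i\ge1$. Consequently,
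$$\Omega_0^\circ\subset N(0;\Omega),\qquad\mathbb R_+\big(G\times\{0\}\times\{-1\}\big)\subset N(0;\Omega). \tag{5.2}$$
Vectors of $\Omega_\infty^\circ$ have zero $\mu$-component, so (2.2) gives
$$(q,q_w,-1)\in N(0;\Omega)\ \Longrightarrow\ q\in G_0\cup G. \tag{5.3}$$

*Step 2: if $b$ is bad, then $p_b\notin\mathcal L(\varphi_2,\Omega)$.* Take $U,\gamma,\varepsilon$ from Lemma 3.3. Write $\zeta:=z-T\gamma\bar z$ and $\Pi:=(|\zeta|-\tau)_+$, so that $\Pi\ge\tau_-$. Define the PL function
$$\psi(x):=U(z,T-\tau)-\varepsilon\tau+9\Pi+2\varepsilon|T|+|\rho-\varepsilon T|.$$

We first check that $\psi\ge\varphi-p_b$. The estimates
$$U(z,T-\tau)\ge-\theta_b(z)-(T_+-\tau_+)_+-\tau_-,$$
$$\varepsilon\tau\le\varepsilon T_++(\tau_+-T_+)_+,\qquad|\rho-\varepsilon T|\ge|\rho|-\varepsilon|T|$$
give $\psi\ge-\theta_b(z)+|\rho|-|T_+-\tau_+|$. By (3.3) we also have
$$U(z,T-\tau)\ge-3\varepsilon T_+-|\zeta|-\tau_-\ge-3\varepsilon T_+-\tau_+-\Pi.$$
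Since $2\varepsilon|T|+|\rho-\varepsilon T|\ge3\varepsilon T_+-\rho$, it follows that
$$\psi\ge-\rho-2\tau_++8\tau_-\ge-\rho-8\tau.$$
Together with $|p_b(z)|\le|y|$, the two bounds prove $\psi\ge\varphi-p_b$.

Next we show that
$$-\partial\psi(0)\cap(G_0\cup G)=\emptyset. \tag{5.4}$$
By (2.1) it suffices to consider $q\in\widehat\partial\psi(x)$ at an arbitrary $x$. The sum and chain rules give
$$q_z=q'+\lambda\nu,\qquad q_\tau=-q_t'-\varepsilon-\lambda,$$
where $(q',q_t')\in\partial U(z,T-\tau)$, $\nu\in\partial|\cdot|(\zeta)$, and $0\le\lambda\le9$. Here $\|q'\|\le1$ and $-1\le q_t'\le0$, and $0<\lambda<9$ is possible only if $|\zeta|=\tau$. By (3.2),
$$h(-q_z)-q_\tau\ge h(-q')+q_t'+\varepsilon\ge\varepsilon,$$
so $-q\notin G$.

Suppose that $-q\in G_0$. Then $\|q_z\|\le2$, $q_\tau=-4$, and $q_\rho=0$. Thus $3<\lambda<5$, whence $|\zeta|=\tau$. Also $\lambda\|\nu\|\le3$, so $\|\nu\|<1$ and $\zeta=0$. Finally, $q_\rho=0$ forces $\rho=\varepsilon T$. Therefore $x=T\xi$ with $\xi:=(\gamma\bar z,0,1,\varepsilon)$. The function
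$$t\mapsto\psi(t\xi)=-3\varepsilon t_++2\varepsilon|t|$$
has slopes $-2\varepsilon$ and $-\varepsilon$, and so $\langle q,\xi\rangle\le-\varepsilon$. This contradicts $\langle-q,\xi\rangle\le\chi_0(\xi)=0$ and proves (5.4).

Now put $\varphi_1:=\psi(x)+p_b+|w|+\mu$. This PL function majorizes $\varphi_2$, with equality at $0$. By (5.3) and (5.4), $p_b\notin\partial\varphi_1(0)+N(0;\Omega)$.

*Step 3: if $b$ is good, then $p_b\in\mathcal L(\varphi_2,\Omega)$.* Let $0$ locally minimize $\varphi_1-\varphi_2$ on $\Omega$. Put $f:=\varphi_1-\varphi_1(0)-p_b$ and $\Phi:=\varphi_2-p_b$. Then $f\ge\Phi$ on $\Omega$ near $0$, and we must prove that
$$0\in\partial f(0)+N(0;\Omega). \tag{5.5}$$

If $0$ locally minimizes $f$ on $\Omega_0$, this follows from (5.2). Otherwise there are points $(x^0,0,\mu^0)\in\Omega_0$ arbitrarily close to $0$ at which $\Phi\le f<0$. Fix one. Since $\mu^0\ge2\Delta(z^0)+4\tau^0$, the two terms defining $\varphi$, together with (3.1) and $\theta_b\le\Delta$, give
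$$|\rho^0|+4\tau^0<|T^0_+-\tau^0_+|,\qquad\rho^0+4\tau^0>0. \tag{5.6}$$
We have $|\rho^0|+4\tau^0\ge\tau_+^0$: this is clear if $\tau^0\ge0$, and it follows from the second inequality otherwise. The first inequality now forces $T^0>\tau_+^0$.

With $S$ from Lemma 3.2, define
$$\beta(x):=d_S(z)-|\rho|+3|T-T^0|+|\rho-\rho^0|+\big(|z-z^0|-\tau+\tau^0\big)_+,$$
$$D:=\{(x,w,\mu)\mid\mu\ge\beta(x),\ \tau\le T^0,\ \Phi(x,w,\mu)\le0\}.$$
By (5.6), $\beta(x^0)\le\Delta(z^0)+4\tau^0\le\mu^0$, and so $(x^0,0,\mu^0)\in D$.

On $D$ we have $|T_+-\tau_+|\le|T-T^0|+T^0-\tau_+$. Using $d_S\ge\theta_b$, we obtain there
$$0\ge\Phi\ge|w|+2|T-T^0|+|\rho-\rho^0|+\big(|z-z^0|-\tau+\tau^0\big)_+-(T^0-\tau_+). \tag{5.7}$$
It follows that $|w|\le T^0\le2T$, so $D\subset\Omega_\infty\subset\Omega$. Moreover, (5.7) and the inequalities $\tau\le T^0$ and $\beta(x)\le\mu\le p_b(z)-\varphi(x)$ bound all coordinates on $D$ by a fixed multiple of $|x^0|$. Thus $D$ is compact, and $f\ge\Phi$ on $D$ when $x^0$ is small.

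Let $\widehat\xi$ minimize $f$ on $D$. Then $\Phi(\widehat\xi)\le f(\widehat\xi)<0$, and (5.7) shows that $\tau<T^0$ at $\widehat\xi$. Hence $D$ coincides with $\{\mu\ge\beta(x)\}$ near $\widehat\xi$.

Every $q\in\partial\beta(x)$ has coordinates in $[-3,3]$ and satisfies
$$q_z=q'+\lambda\nu,\quad q_\tau=-\lambda,\qquad\text{where }q'\in\partial d_S(z),\quad\|\nu\|\le1,\quad0\le\lambda\le1.$$
Lemma 3.2 gives $h(q_z)+q_\tau\le h(q')\le0$, that is, $q\in G$. By (5.2) we conclude that $N(\widehat\xi;D)\subset N(0;\Omega)$, and therefore
$$0\in\partial f(\widehat\xi)+N(0;\Omega).$$
As $(x^0,0,\mu^0)\to0$, we have $\widehat\xi\to0$. Passing to the limit gives (5.5). $\triangle$

Theorems 4.1, 4.2, 5.1, and 5.2 establish the equivalence of (a), (b), and (c). Particular choices of $E$ give the following lower bounds.

**Corollary 5.3 (limits to improving the difference rule and the necessary condition).** *Each assertion below holds for some fixed rational data of the above type.*

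**(i)** *The set $\mathcal L(\varphi_2,\Omega)$ meets a segment in the Cantor set and so is not semialgebraic. The same occurs for $\mathcal R(\varphi_2,A)$.*

**(ii)** *The set of rational vectors outside $\mathcal L(\varphi_2,\Omega)$ is recursively enumerable and complete among such sets. Hence no algorithm decides, or even lists, the rational vectors that may be placed on the left of (1.2). The same completeness occurs for the rational vectors outside $\mathcal R(\varphi_2,A)$.*

**(iii)** *Every vector $p_j:=(1/j,0,\dots,0)$, $j\ge1$, outside $\mathcal L(\varphi_2,\Omega)$ is excluded by a PL function $\varphi_1$, but no computable function of $j$ bounds the number of linear pieces required.*

**Proof.** The Cantor set is effectively closed, which gives (i).

Let $H\subset\{1,2,\dots\}$ be the halting set. The set $E:=\{0\}\cup\{1/j\mid j\notin H\}$ is effectively closed. For the corresponding data, $p_j$ lies outside the optimal set if and only if $j\in H$. Together with Theorems 4.1 and 5.1, this gives (ii).

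For (iii), keep these data. The PL witnesses are supplied by Theorem 5.2. A PL function is a max–min combination of its linear pieces [11, Proposition 2.2.2], and there are finitely many such combinations of $m$ linear forms. By Tarski's theorem we can therefore decide whether $p_j$ is excluded by a PL function with at most $m$ pieces. A computable bound on $m$ would decide $H$. $\triangle$

**Remark 5.4 (scope of the lower bounds).** The dimensions in Theorems 4.2 and 5.2 depend on the Diophantine representation of $E$, and we have not tried to minimize them. The results concern estimates in which $\varphi_1$ enters only through $\partial\varphi_1(0)$. If $\varphi_1$ is itself a given rational PL function, local optimality is decidable by Tarski's theorem.
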